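# Inertia and the Error Curves of Solutions and Eigenvectors from Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

Approximations from the Krylov subspaces of a real symmetric matrix are studied in exact arithmetic. For a nonsingular matrix of order $n$ with $m$ negative eigenvalues, the Euclidean error of the conjugate gradient approximation is shown to have at most $\min(m,n-m)$ peaks. This is the only restriction: every positive curve that obeys it, and has no equal consecutive values, occurs. A parallel law is established for any group of consecutive interior eigenvalues. The angle between their invariant subspace and the Ritz subspace just above the lowest of them increases at the steps where a Ritz value passes below the group, and decreases at all others. For the minimum residual error and for harmonic Ritz vectors, in contrast, a single negative eigenvalue permits arbitrarily many peaks.

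KEY WORDS Krylov subspace, indefinite matrix, inertia, conjugate gradients, minimum residual, Ritz vectors, harmonic Ritz vectors

## 1. Introduction

When $A$ is positive definite, each step of the conjugate gradient method (CG) for $Ax=b$ moves the iterate closer to $x$ in the Euclidean norm [5] and farther from the origin [14]. The minimum residual method (MR) of [10] does the same [2], and there are related results for matrix functions [3]. Liu and Roosta [6] extend several monotonicity properties of MR to indefinite matrices, up to the step at which nonpositive curvature appears. Our subject is what happens afterwards.

Paige, Parlett and van der Vorst [9] ran CG on matrices with $m\le4$ negative eigenvalues and saw $m$ peaks, which they attributed to Ritz values passing the origin. They stated without proof that $m$ bounds the number of peaks when $b^tAb\gg0$. (Their sentence names the MR residual, which is monotone, but the curve under discussion is the CG error.) No such bound holds for the CG residual, whose norms can be arbitrary even for $m=0$ [5, Section 18].

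We prove the bound for the error, with no condition on $b$, and then prove a converse. Together these results describe the possible CG error curves for each inertia, in the spirit of the description of GMRES residual curves in [4]. The identity behind the bound is a form of [5, Theorem 6:3], read here without definiteness. The converse builds on the prescription of residual and energy norms in the definite case [5,7].

The same question arises for interior eigenvectors, where the erratic behavior of Ritz vectors motivated the harmonic alternative [8]. The usual bounds for both kinds of vector [12,15] involve the separation of the eigenvalue from the other approximate eigenvalues, and do not say whether a given step helps or harms. We determine this at every step, with no separation assumption. The tool is Kahan's bordered tridiagonal matrix, used in [9,11] to obtain Lehmann's intervals and used here as a path from one Lanczos step to the next.

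Section 2 fixes notation. Sections 3 and 4 treat CG, and Section 5 treats MR. Section 6 studies the bordered matrices, and Section 7 applies them to eigenvectors. Rounding errors are ignored throughout.

## 2. Notation for Crossings and Peaks

Let $A$ be real symmetric, let $b\ne0$, and put $\mathcal K^j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. Nothing is lost by restricting $A$ to the smallest invariant subspace containing $b$. Thus $A$ has order $n$, eigenvalues $\lambda_1<\dots<\lambda_n$, and unit eigenvectors $u_i$ with $b_i\equiv u_i^tb\neq0$. In particular, multiple eigenvalues of the original matrix count only once. All norms are Euclidean.

Let the columns of $V_j$ be the Lanczos basis of $\mathcal K^j$. The matrix $T_j=V_j^tAV_j$ is tridiagonal, with diagonal entries $\alpha_1,\dots,\alpha_j$ and nonzero off-diagonal entries $\beta_2,\dots,\beta_j$. Its eigenvalues $\theta_1^{(j)}<\dots<\theta_j^{(j)}$ are the Ritz values. They strictly interlace those of $T_{j+1}$, and the eigenvectors of $T_j$ have nonzero first and last entries [11].

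*Step* $j$ leads from $\mathcal K^{j-1}$ to $\mathcal K^j$. Let $\nu_j(\mu)$ be the number of Ritz values $\theta_i^{(j)}\le\mu$, with $\nu_0=0$. By interlacing, $\nu_j(\mu)-\nu_{j-1}(\mu)$ is $0$ or $1$. In the second case we say that step $j$ *crosses* $\mu$. If $A$ is nonsingular with $m$ negative eigenvalues, exactly $m$ of the $n$ steps cross zero.

The number of *peaks* of a sequence $c_j$ is the largest $P$ for which there are indices
$$i_0<j_1<i_1<\dots<j_P<i_P\quad\text{with}\quad c_{j_l}>\max(c_{i_{l-1}},c_{i_l}).$$
When consecutive values differ, $P$ is the number of interior local maxima.

A sequence obeys the *crossing rule* if, whenever $i<j<l$ and $c_j>\max(c_i,c_l)$, the steps $i+1,\dots,l$ include one that crosses zero and one that does not. Different peaks use disjoint ranges of steps, so the crossing rule implies
$$P\le\min(m,n-m).\tag{2.1}$$

## 3. The Error of the Galerkin (conjugate gradient) Approximation

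Let $A$ be nonsingular with $m$ negative eigenvalues, and let $x=A^{-1}b$. The Galerkin approximation $x_j\in\mathcal K^j$ is defined by $r_j\equiv b-Ax_j\perp\mathcal K^j$, so $x_0=0$ and $x_n=x$. Put $\varepsilon_j=\|x-x_j\|$.

If $T_j$ is singular we set $\varepsilon_j=\|x_j\|=\infty$. The vector $e_1$ is then outside the range of $T_j$, so this convention makes both quantities continuous under small changes of $A$ and $b$.

**Theorem 1** *The sequences $\varepsilon_j$ and $\|x_j\|$ obey the crossing rule. Each therefore has at most $\min(m,n-m)$ peaks.*

We first list the formulas behind the theorem, assuming that every $T_j$ is nonsingular. Let $x_j^{mr}$ minimize the residual norm over $\mathcal K^j$, and let $\rho_j$ be that minimum. Define
$$f_j=r_j^tA^{-1}r_j,\qquad w_j=\|r_j\|^{-2},\qquad W_j=w_0+\dots+w_j\qquad(0\le j<n),$$
put $f_n=0$, and for $1\le j\le n$ define
$$d_j=f_{j-1}-f_j,\qquad p_j=\sum_{i<j}w_ir_i,\qquad s_j=\sum_{i=1}^jW_{i-1}d_i,$$
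with $s_0=0$. Then
$$x-x_j=\sum_{i=0}^{n-1}w_i\,f_{\max(i,j)}\,r_i,\tag{3.2}$$
$$\text{step } j \text{ crosses zero}\iff d_j<0,\tag{3.3}$$
$$x_j^{mr}=W_j^{-1}\sum_{i\le j}w_ix_i,\qquad\rho_j^2=1/W_j\qquad(j<n),\tag{3.4}$$
$$\varepsilon_{j-1}^2-\varepsilon_j^2=(f_{j-1}^2-f_j^2)/\rho_{j-1}^2,\tag{3.5}$$
$$\|x_j\|^2-\|x_{j-1}\|^2=\rho_{j-1}^2\,(s_j^2-s_{j-1}^2).\tag{3.6}$$
Relations (3.3) and (3.4) are standard; see [1] for the relation between the two residual norms.

**Justification**

The vectors $r_0,\dots,r_{j-1}$ are an orthogonal basis of $\mathcal K^j$. The product $r_i^t(x-x_j)=r_i^tA^{-1}r_j$ is symmetric in $i$ and $j$, and for $i\ge j$ it equals $r_i^tx=f_i$. This gives (3.2). It follows that $x_j-x_{j-1}=d_jp_j$, and $d_j\ne0$ because $r_j\neq r_{j-1}$.

Since $A(d_jp_j)=r_{j-1}-r_j$ is orthogonal to $\mathcal K^{j-1}$, the increments $d_jp_j$ are $A$-conjugate, and $(d_jp_j)^tA(d_jp_j)=d_j$. Hence $T_j$ is congruent to $\operatorname{diag}(d_1,\dots,d_j)$, which proves (3.3).

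Every vector of $\mathcal K^j$ has the form $\sum_{i\le j}c_ix_i$ with $\sum c_i=1$. Its squared residual norm is $\sum c_i^2/w_i$, and minimizing this gives (3.4).

The expansions (3.2) for $j-1$ and $j$ differ only in the terms with $i<j$, which gives (3.5). Finally $p_i^tp_j=W_{i-1}$ for $i\le j$, so $p_j^tx_{j-1}=s_{j-1}$ and $p_j^tx_j=s_j$. The left side of (3.6) is therefore $d_j(s_{j-1}+s_j)$, and $d_j=\rho_{j-1}^2(s_j-s_{j-1})$.

*Proof of Theorem 1.* Suppose that the steps $i+1,\dots,l$ all cross zero, or that none does. By (3.3), both $f_i,\dots,f_l$ and $s_i,\dots,s_l$ are strictly monotone. The modulus of a monotone sequence cannot rise and later fall. By (3.5) and (3.6), $\varepsilon_j$ moves in the same direction as $|f_j|$ at each step, and $\|x_j\|$ moves in the same direction as $|s_j|$. So neither has a peak in this range.

If some $T_j$ is singular, replace $A$ by $A-\tau I$. For small $\tau>0$ all the matrices $T_j-\tau I$ are nonsingular, the same steps cross zero, and any inequality $c_j>\max(c_i,c_l)$ persists. ■

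**Comments**

At a strict local maximum of the error, exactly one of the two adjacent steps crosses zero. This is the precise form of the explanation offered in [9].

With a positive definite preconditioner $M$, the theorem applies to the $M$-norm of the error. Congruence preserves inertia, so the number of negative eigenvalues of the original matrix, counted with multiplicity, bounds the number of peaks for every such $M$.

## 4. The Possible Conjugate Gradient Curves

We can prescribe the CG errors and the MR residuals together.

**Theorem 2** *Let $0\le m\le n$ and $\rho_0>\dots>\rho_{n-1}>0$. Let $\varepsilon_0,\dots,\varepsilon_{n-1}$ be positive numbers, no two consecutive ones equal, and put $\varepsilon_n=0$. These are the MR residual norms and CG error norms for some $b$ and some nonsingular symmetric matrix of order $n$ with $m$ negative eigenvalues if and only if*

(a) *the sequence $\varepsilon_0,\dots,\varepsilon_n$ has at most $\min(m,n-m)$ peaks, and*

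(b) *$g_j\equiv\sum_{i=j}^{n-1}\rho_i^2(\varepsilon_i^2-\varepsilon_{i+1}^2)\ge0$ for $0\le j<n$.*

*If only the errors are prescribed, (a) alone is necessary and sufficient.*

The construction chooses its own spectrum. The bound (2.1), however, is attained for every spectrum.

**Proposition 1** *For every nonsingular symmetric $A$ with $n$ simple eigenvalues, $m$ of them negative, there is a nonempty open set of vectors $b$ for which the CG error has exactly $\min(m,n-m)$ peaks.*

**Justification**

**Lemma 1** *Any positive $w_0,\dots,w_{n-1}$ and real $f_0,\dots,f_n$, with $f_n=0$ and all $d_j\ne0$, are the quantities of Section 3 for some pair $A,b$. The number of negative eigenvalues of $A$ is the number of negative $d_j$.*

*Proof.* Take orthogonal vectors $r_0,\dots,r_{n-1}\in\mathbb R^n$ with $\|r_i\|^2=1/w_i$, form the $p_j$, and set
$$A^{-1}=\sum_{j=1}^nd_jp_jp_j^t,\qquad b=r_0 .$$
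The $p_j$ are independent, so $A$ has the stated inertia, and they are $A$-conjugate with $p_j^tAp_j=1/d_j$.

The product $p_i^tr_j$ is $1$ for $i>j$ and $0$ otherwise. Hence $A^{-1}r_j=\sum_{i>j}d_ip_i$. Equivalently, $r_j=b-Ax_j$ with $x_j=\sum_{i\le j}d_ip_i$. By induction $r_0,\dots,r_{j-1}$ span $\mathcal K^j$. Thus $T_j$ is nonsingular, $x_j$ is the Galerkin approximation, and $r_j^tA^{-1}r_j=\sum_{i>j}d_i=f_j$. ■

*Proof of Theorem 2.* Condition (a) is necessary by Theorem 1. Summing (3.5) gives $g_j=f_j^2$, so (b) is necessary too.

Conversely, define the $w_j$ by $W_j=\rho_j^{-2}$, and take $f_j=\pm\sqrt{g_j}$ and $f_n=0$. Consecutive $|f_j|$ differ, so Lemma 1 applies for every choice of signs. By (3.4) and (3.5), each choice produces both prescribed curves.

It remains to obtain the right inertia. The sign of $d_j=f_{j-1}-f_j$ is controlled by the sign of whichever term has the larger modulus. An index at which $\varepsilon_j$ has a peak controls both adjacent steps, and gives one positive and one negative $d$ whatever sign is chosen. Each of the other $n-2P$ steps is controlled by an index that controls no other step. The number of negative $d_j$ can therefore be any integer from $P$ to $n-P$.

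For the last assertion, take all the $\rho_i$ close to $1$. Then $g_j$ is close to $\varepsilon_j^2>0$. ■

*Proof of Proposition 1.* Put $P=\min(m,n-m)$ and form $P$ disjoint pairs of eigenvalues $\lambda_-<0<\lambda_+$. Each pair is the spectrum of a block
$$\begin{pmatrix}0&\beta\\ \beta&\alpha\end{pmatrix},\qquad\alpha=\lambda_-+\lambda_+,\quad\beta=\sqrt{-\lambda_-\lambda_+}.$$
Place these blocks along a diagonal, followed by the unpaired eigenvalues, and join neighboring blocks by off-diagonal entries $\eta$.

At $\eta=0$ the $n$ free block parameters are smooth local coordinates for the spectrum. By the implicit function theorem they can be adjusted, for small $\eta\ne0$, to preserve it. The resulting tridiagonal matrix is $T_n$ for $A$ and some $b$.

Since $\alpha_1=\alpha_3=\dots=\alpha_{2P-1}=0$, the recurrence for determinants shows that $T_1,T_3,\dots,T_{2P-1}$ are singular. Their neighbors are nonsingular by strict interlacing. So the error has $P$ infinite peaks, and by continuity it has $P$ peaks for all nearby $b$. ■

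## 5. The Error of the Minimum Residual Approximation

Put $h_j=x-x_j^{mr}$. By (3.4), MR averages the CG iterates, so one might expect its error to have fewer peaks. Inertia does control its energy, but not its norm.

**Theorem 3** (i) *If $A$ is nonsingular with $m$ negative eigenvalues, then $F_j\equiv h_j^tAh_j$ has at most $\min(m,n-m)$ peaks.*

(ii) *Prescribe a strict rise or a strict fall for each of the steps $1,\dots,n-1$, with at least one rise. There are a nonsingular symmetric $A$ of order $n$, with exactly one negative eigenvalue, and a vector $b$ for which $\|h_j\|$ follows this pattern. In particular $\lfloor n/2\rfloor$ peaks are possible.*

**Justification**

For (i) we may assume, by a small shift as before, that all $T_j$ are nonsingular. From (3.4) and $r_i^tA^{-1}r_l=f_{\max(i,l)}$,
$$W_j^2F_j=\sum_{i\le j}(W_i^2-W_{i-1}^2)f_i\qquad(j<n,\ W_{-1}=0).$$
Summation by parts, together with $F_n=\rho_n=0$, gives
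$$F_{j-1}-F_j=(\rho_{j-1}^4-\rho_j^4)\,S_j,\qquad S_j=\sum_{i=1}^jW_{i-1}^2d_i .$$
If $F$ has $P$ peaks, then $S$, starting from zero, becomes negative and then positive $P$ times. This needs at least $P$ negative and $P$ positive $d_i$.

For (ii) we choose the data of Lemma 1 one step at a time, starting from $f_0=w_0=1$ and keeping $f_j>0$ for $j<n$. Choosing $w_j$ is the same as choosing $\tau_j=w_j/W_j\in(0,1)$.

Let $a_j$ be the orthogonal projection of $h_{j-1}$ on $\mathcal K^j$, and put $z_j=f_jp_j-a_j$. By (3.2), $z_j=x_{j-1}^{mr}-x_j$, and by (3.4), $h_j=h_{j-1}+\tau_jz_j$. Hence
$$\|h_j\|^2-\|h_{j-1}\|^2=\tau_j\left(2a_j^tz_j+\tau_j\|z_j\|^2\right),\tag{5.7}$$
$$a_{j+1}=a_j+\tau_jz_j+w_jf_jr_j,\qquad f_jp_{j+1}-a_{j+1}=(1-\tau_j)z_j,\tag{5.8}$$
with $a_1=f_0p_1$. Later choices therefore do not affect the sign of (5.7).

The coefficient of each $w_ir_i$ in $a_j$ is a weighted mean of $f_0,\dots,f_{j-1}$. So $\kappa_j\equiv\|a_j\|^2/a_j^tp_j$ is positive, and $a_j^tz_j$ has the sign of $f_j-\kappa_j$.

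Before the first prescribed rise take $f_j=f_{j-1}/2$ and $\tau_j=1/2$. Adding $\tau_jz_j$ reduces every coefficient of $a_j$ and leaves it positive, so the error falls. At the first rise take $f_j>\max(\kappa_j,f_{j-1})$ and $\tau_j=1/2$. The error rises, and
$$(a_j+\tau_jz_j)^tz_j>0.\tag{5.9}$$

Now suppose that (5.9) holds at step $j-1$. Taking the inner product of $a_j$ with $f_{j-1}p_j-a_j=(1-\tau_{j-1})z_{j-1}$ shows that $\kappa_j<f_{j-1}$. Also $a_j$ is not parallel to $p_j$, since the nonzero vector $z_{j-1}$ has no component along $r_{j-1}$.

As $f_j$ increases to $\kappa_j$, the vector $z_j$ therefore has a nonzero limit, and $\sigma=-a_j^tz_j/\|z_j\|^2$ tends to zero through positive values. Fix $f_j\in(0,\kappa_j)$ with $\sigma<1/2$. By (5.7), any $\tau_j\in(\sigma,2\sigma)$ gives a fall and any $\tau_j\in(2\sigma,1)$ gives a rise. Both choices preserve (5.9), so the construction continues.

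Finish with $f_n=0$. The sequence $f_j$ increases exactly once, so $A$ has exactly one negative eigenvalue. ■

## 6. Bordered Tridiagonal Matrices

From here on $A$ may be singular unless stated otherwise. Fix $1\le j<n$, and let $J(\alpha)$ be $T_{j+1}$ with its last diagonal entry replaced by $\alpha$. Denote its eigenvalues by $t_1<\dots<t_{j+1}$. The *vector of* $t_r$ means $V_{j+1}$ times a corresponding unit eigenvector. Kahan's matrix is the member of this family having a prescribed eigenvalue [9, Section 7].

We need three classical facts. Primes denote derivatives with respect to $\alpha$.

**(I) Motion.** We have $t_r<\theta_r^{(j)}<t_{r+1}$. Also $t_r'>0$, since it is the square of the last entry of the eigenvector. If $t_r$ stays bounded as $|\alpha|\to\infty$, the last row of the eigenvalue equation forces that entry to zero. Thus, for $r\le j$,
$$t_r\to\theta_r^{(j)}\quad(\alpha\to+\infty),\qquad t_{r+1}\to\theta_r^{(j)}\quad(\alpha\to-\infty),$$
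and the vectors tend, up to sign, to the corresponding Ritz vectors from $\mathcal K^j$.

**(II) Quadrature.** For $\deg q\le j$, tridiagonality gives $q(A)b=\|b\|V_{j+1}q(J(\alpha))e_1$. Consequently there are weights $\omega_r>0$ such that
$$[Q]\equiv\sum_{i=1}^nb_i^2Q(\lambda_i)=\sum_{r=1}^{j+1}\omega_rQ(t_r)\qquad(\deg Q\le2j).\tag{6.10}$$
Moreover, for a set $L$ of $k$ indices, the vectors of the $t_l$ with $l\in L$ span
$$\mathcal Y(\alpha)=\{\Psi(A)q(A)b:\ \deg q<k\},\qquad\Psi(\xi)=\prod_{r\notin L}(\xi-t_r).$$

**(III) Separation.** Unless $J(\alpha)=T_n$, each interval $(t_r,t_{r+1})$ contains an eigenvalue of $A$. Otherwise let $\chi$ be the characteristic polynomial of $J(\alpha)$ and put $Q=\chi^2/((\xi-t_r)(\xi-t_{r+1}))$. Then $Q\ge0$ on the spectrum, while $[Q]=0$ by (6.10). So $\chi$ vanishes at all $n$ eigenvalues, which forces $J(\alpha)=T_n$.

The next lemma is the main step. Let $I=\{m+1,\dots,m+k\}$ and $\mathcal U=\operatorname{span}\{u_i:i\in I\}$.

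**Lemma 2** (a) *Let $k\le j$ and $L=\{\nu+1,\dots,\nu+k\}\subset\{1,\dots,j+1\}$. Consider an open interval of $\alpha$ on which $J(\alpha)\ne T_n$ and $t_\nu<\lambda_{m+1}<t_{\nu+1}$, where $t_0=-\infty$. On it, the largest canonical angle between $\mathcal U$ and $\mathcal Y(\alpha)$ is strictly increasing.*

(b) *Suppose that no $t_r$ with $r\neq l$ lies in the closed interval between $\lambda_i$ and $t_l$. Then the derivative of the squared secant of the angle between $u_i$ and the vector of $t_l$ has the sign of $t_l-\lambda_i$.*

*Proof.* In case (a), fact (III) gives $t_{\nu+k}>\lambda_{m+k}$. So every $t_r$ with $r\notin L$ lies outside $[\lambda_{m+1},t_{\nu+k}]$, an interval that contains all $\lambda_a$ with $a\in I$ and all $t_l$ with $l\in L$. In case (b) take $I=\{i\}$ and $L=\{l\}$. In both cases $\Psi(\lambda_a)\neq0$ for $a\in I$.

Define
$$\Lambda(\xi)=\prod_{a\in I}(\xi-\lambda_a),\qquad\Lambda_a=\frac{\Lambda}{\xi-\lambda_a},\qquad G_a=\frac{\Psi\Lambda_a}{|\Psi(\lambda_a)|}.$$
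The vectors $G_a(A)b/|b_a\Lambda_a(\lambda_a)|$ form a basis of $\mathcal Y(\alpha)$, and their projections on $\mathcal U$ are $\pm u_a$. The eigenvalues of their Gram matrix $N$ are therefore the squared secants of the canonical angles. The entry $N_{ac}$ is $[G_aG_c]$ times a positive constant independent of $\alpha$.

The eigenvalues indexed by $I$ are consecutive, so $\Lambda_a\Lambda_c\ge0$ on the whole spectrum. Hence
$$[\Psi^2\Lambda_a\Lambda_c]\ge0\qquad(a,c\in I),\tag{6.11}$$
and $N$ is entrywise nonnegative.

Differentiation gives
$$G_a'=\frac{\Psi\Lambda}{|\Psi(\lambda_a)|}\sum_{r\notin L}\frac{t_r'}{(\lambda_a-t_r)(\xi-t_r)}.$$
The polynomial $G_a'G_c$ has degree at most $2j$ and vanishes at every $t_r$ with $r\notin L$. By (6.10),
$$|\Psi(\lambda_a)\Psi(\lambda_c)|\,[G_a'G_c]=\sum_{r\notin L}t_r'\sum_{l\in L}\frac{\omega_l\,(\Psi^2\Lambda\Lambda_c)(t_l)}{(\lambda_a-t_r)(t_l-t_r)}.\tag{6.12}$$
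All the denominators are positive. In case (b), $(\Lambda\Lambda_c)(t_l)=t_l-\lambda_i$, and the assertion follows.

In case (a) the numerators can have either sign. We show that nevertheless, for each $r\notin L$,
$$X\equiv\sum_{l\in L}\frac{\omega_l\,(\Psi^2\Lambda\Lambda_c)(t_l)}{|t_l-t_r|}>0 .$$
Exclude the finitely many $\alpha$ for which some $t_l$ is an eigenvalue of $A$. Let $L_0=\{l\in L:t_l<\lambda_{m+k}\}$, a proper subset of $L$. For $l\in L_0$ let $\lambda_{i(l)}$ be the eigenvalue immediately below $t_l$. Then $i(l)\in I$, and by (III) the intervals $[\lambda_{i(l)},t_l]$ are disjoint. The function
$$R(\xi)=\prod_{l\in L_0}\frac{\xi-t_l}{\xi-\lambda_{i(l)}}$$
is thus positive outside these intervals, and all its residues are negative. Expanding $R(\xi)/(\xi-t_r)$ in partial fractions gives, for $\xi$ on the same side of $t_r$ as $\lambda_{m+1}$,
$$\frac1{|\xi-t_r|}=\frac{R(\xi)}{R(t_r)\,|\xi-t_r|}+\sum_{l\in L_0}\frac{\gamma_l}{\xi-\lambda_{i(l)}},\tag{6.13}$$
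where
$$\gamma_l=\frac{-\operatorname{Res}_{\lambda_{i(l)}}R}{R(t_r)\,|\lambda_{i(l)}-t_r|}>0 .$$

Insert (6.13) into $X$. Its first term vanishes at the nodes indexed by $L_0$. The remaining nodes of $L$ exceed $\lambda_{m+k}$, so $R$ and $\Lambda\Lambda_c$ are positive there, and this term makes a positive contribution. By (6.10), the other terms contribute
$$\sum_{l\in L_0}\gamma_l\,[\Psi^2\Lambda_{i(l)}\Lambda_c],$$
which is nonnegative by (6.11). Thus $X>0$.

Since $k\le j$, the outer sum in (6.12) is not empty. Every entry of $N$ is therefore strictly increasing in $\alpha$. A symmetric nonnegative matrix has a nonnegative eigenvector for its largest eigenvalue, so that eigenvalue is strictly increasing too. ■

## 7. Ritz Vectors and Harmonic Ritz Vectors

Fix $m\ge0$ and $k\ge1$ with $m+k<n$, and let $\mathcal U=\operatorname{span}\{u_{m+1},\dots,u_{m+k}\}$. Let $\mathcal Y_j$ be spanned by the Ritz vectors from $\mathcal K^j$ belonging to the $k$ smallest Ritz values greater than $\lambda_{m+1}$.

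By interlacing, the number of Ritz values above $\lambda_{m+1}$ never decreases, and $\nu_{n-1}(\lambda_{m+1})=m$. So $\mathcal Y_j$ is defined from some first index $j_0\le n-1$ onward. Let $\varphi_j$ be the largest canonical angle between $\mathcal U$ and $\mathcal Y_j$.

**Theorem 4** *For $j_0<j<n$,*
$$\varphi_j>\varphi_{j-1}\ \text{ if step } j \text{ crosses }\lambda_{m+1},\qquad\varphi_j<\varphi_{j-1}\ \text{ otherwise}.$$
*The angle thus rises exactly $m-\nu_{j_0}(\lambda_{m+1})$ times in this range. If $k=1$ and $b^tAb>\lambda_{m+1}b^tb$, it rises exactly $m$ times.*

In the last case the position of the eigenvalue in the spectrum can be read from the error curve of its eigenvector. The selection of $\mathcal Y_j$ refers to $\lambda_{m+1}$ itself. If we select by a fixed target instead, taken to be zero, we recover the law found for CG.

**Theorem 5** *Let $A$ be nonsingular with $m<n$ negative eigenvalues. Let $y_j$ be the Ritz vector of the smallest positive Ritz value, for those $j\le n$ for which there is one. Then $\angle(u_{m+1},y_j)$ obeys the crossing rule, and has at most $\min(m,n-m)$ peaks.*

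Theorem 4 has a converse for $k=1$, in which the quality of the Krylov subspaces is prescribed as well.

**Theorem 6** *Let $n\geq2$ and $\pi/2>\psi_1>\dots>\psi_n=0$. Let $\varphi_1=\psi_1$, and for $1<j<n$ let $\psi_j<\varphi_j<\pi/2$ and $\varphi_j\ne\varphi_{j-1}$. There are a symmetric $A$ of order $n$, with a simple eigenvalue zero and null vector $u$, and a vector $b$ such that $\angle(u,\mathcal K^j)=\psi_j$ and the angles of Theorem 4 for $u$ are the $\varphi_j$. The number of negative eigenvalues of $A$ equals the number of rises of $\varphi_j$.*

**Justification**

Fix a level $\mu$ and put $\nu=\nu_j(\mu)$. We attach a path of bordered matrices to step $j+1$.

If the step does not cross $\mu$, let $\alpha$ *decrease* from $+\infty$ to $\alpha_{j+1}$. By (I), in the interior of this path
$$t_\nu<\theta_\nu^{(j)}\le\mu<\theta_{\nu+1}^{(j+1)}<t_{\nu+1},$$
where the left inequalities are omitted if $\nu=0$.

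If the step crosses $\mu$, let $\alpha$ *increase* from $-\infty$ to $\alpha_{j+1}$. Then
$$t_{\nu+1}<\theta_{\nu+1}^{(j+1)}\le\mu<\theta_{\nu+1}^{(j)}<t_{\nu+2}.$$

In either case no $t_r$ meets $\mu$ inside the path. The $k$ smallest $t_r$ above $\mu$, with their vectors, move continuously from the $k$ lowest Ritz pairs above $\mu$ for $\mathcal K^j$ to those for $\mathcal K^{j+1}$. They move downward in the first case and upward in the second.

*Proof of Theorem 4.* Take $\mu=\lambda_{m+1}$. Lemma 2(a) applies in the interior of each path, and the angle is continuous up to its ends. It strictly decreases along a path of the first kind and strictly increases along one of the second kind. The count follows from $\nu_{n-1}(\mu)=m$. In the last case $j_0=1$ and $\nu_1(\mu)=0$. ■

*Proof of Theorem 5.* Take $\mu=0$, and let $t_l$ be the smallest positive eigenvalue of $J(\alpha)$ inside a path. The eigenvalues below it are negative. By (III), those above it exceed $\lambda_{m+1}$. So Lemma 2(b) applies: the angle decreases when $t_l$ moves toward $\lambda_{m+1}$ and increases when it moves away.

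Over a range of steps that all cross zero, or none of which does, $t_l$ moves in one direction throughout. The angle therefore cannot rise and later fall in that range. ■

*Proof of Theorem 6.* Put $\psi_0=\pi/2$ and $\zeta_j=(\cos^2\psi_j-\cos^2\psi_{j-1})^{1/2}>0$. We construct an unreduced tridiagonal $A$ with null vector $u=(\zeta_1,\dots,\zeta_n)^t$ and take $b=e_1$. This gives the angles $\psi_j$.

Start with $\alpha_1=1$. Suppose that $T_j$ is nonsingular, has a positive eigenvalue, realizes $\varphi_j$, and annihilates $u^{(j)}=(\zeta_1,\dots,\zeta_j)^t$ in its first $j-1$ rows. The last entry of $T_ju^{(j)}$ is nonzero. Hence a unique $\beta_{j+1}\ne0$ makes the first $j$ rows of $J(\alpha)$ annihilate $u^{(j+1)}$, and a unique $\alpha_*$ gives $J(\alpha_*)u^{(j+1)}=0$. The determinant of $J(\alpha)$ is affine in $\alpha$ with slope $\det T_j\neq0$, so no other $J(\alpha)$ is singular.

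Follow the vector of the smallest positive eigenvalue of $J(\alpha)$. As $\alpha$ decreases from $+\infty$ to $\alpha_*$, that eigenvalue tends to zero, and the angle with $u$ passes from $\varphi_j$ to $\psi_{j+1}$. As $\alpha$ increases from $-\infty$ to $\alpha_*$, the eigenvalue stays away from zero. Its vector then becomes orthogonal to $u^{(j+1)}$, and the angle passes from $\varphi_j$ to $\pi/2$.

If $j+1<n$, some $\alpha_{j+1}\ne\alpha_*$ therefore realizes $\varphi_{j+1}$, and the induction continues. At the last step take $\alpha_n=\alpha_*$. Since $\alpha_1>0$, Theorem 4 gives the number of negative eigenvalues. ■

**The harmonic case**

The smallest positive harmonic Ritz value converges monotonically [9]. Its vector $\tilde y_j$ maximizes $y^tAy/y^tA^2y$ over $\mathcal K^j$. With one negative eigenvalue, Theorem 5 allows the error of the ordinary Ritz vector one peak. The error of $\tilde y_j$ has no such bound.

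**Corollary 1** *For every $n\ge2$ there are a nonsingular symmetric matrix of order $n+1$, with exactly one negative eigenvalue, and a starting vector for which the angle between $\tilde y_j$ and the eigenvector of the smallest positive eigenvalue has $\lfloor n/2\rfloor$ peaks.*

*Proof.* Take $A$, $b$ and $x$ from Theorem 3(ii), with rises and falls alternating and a rise first. Use the matrix $B=\operatorname{diag}(\lambda,A)$ and the starting vector $(1,\eta x)$, where $\eta>0$ and $\lambda>0$ lies below all positive eigenvalues of $A$.

For $j\le n$ the Krylov vectors are $y=(q(\lambda),\eta\,q(A)x)$ with $\deg q<j$. Maximizing $y^tBy/y^tB^2y$ is equivalent to maximizing $y^tBy/y^tB(B-\lambda I)y$, and hence to maximizing
$$\frac{\lambda q(\lambda)^2+\eta^2\,x^tAq(A)^2x}{x^tA(A-\lambda I)q(A)^2x}.$$
The denominator is a positive definite form in $q$. At $\eta=0$ the numerator has rank one, so the maximum is positive and the maximizer is unique up to scale. As $\eta\to0$, the maximizer normalized by $q(\lambda)=1$ therefore tends to the minimizer of the denominator under that constraint.

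As $\lambda\to0$ this in turn tends to the minimizer of $\|q(A)b\|$ with $q(0)=1$, for which $q(A)x=h_{j-1}$. The tangent of the angle is $\eta\|q(A)x\|$. So for small $\lambda$, and then small $\eta$, the angles for $j=1,\dots,n$ rise and fall as $\|h_0\|,\dots,\|h_{n-1}\|$ do. The angle for $j=n+1$ is zero. ■

## 8. Conclusions

The monotonicity theorem of Hestenes and Stiefel is the case $m=0$ of a law for all nonsingular symmetric matrices. Each peak of the CG error uses up one negative and one positive eigenvalue, and for finite curves without ties this count is the only restriction. Ritz approximations to interior invariant subspaces obey an exact rule of the same kind, with no assumption on gaps or on the accuracy already reached.

The minimum residual and harmonic approximations make the residual norm and the approximate eigenvalue monotone. The Euclidean errors of their vectors, however, can oscillate arbitrarily often with a single negative eigenvalue.

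These results count and locate the peaks but do not bound their heights, and Theorem 2 shows that inertia alone cannot do so for CG. They concern one starting vector and exact arithmetic. In floating point computation, repeated copies of negative Ritz values can supply further crossings, and no bound for that setting is claimed here.
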